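\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb R}
\newcommand{\bK}{\mathbb K}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\pa}{\partial}
\newcommand{\f}{\varphi}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}

\title{Null-controllability with fractional structural damping: boundary controls on measurable sets of times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be the Dirichlet or Neumann Laplacian on $(0,\pi)$, and let $0<\al<1$, $0<\rho<2$. We prove that the structurally damped beam
$$u_{tt}+A^2u+\rho A^\al u_t=0$$
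can be driven to rest by one bounded boundary control that vanishes outside any prescribed set $E\subset(0,T)$ of positive measure. The cost is at most $\exp(C|E|^{-\gamma})$ for every $\gamma>1$, and no $\gamma<1$ is possible, even for intervals. As a consequence, time-optimal boundary controls are unique and bang-bang.

For $\rho>0$ outside a discrete set, the same results hold for plates on product domains controlled on a whole end face. For hinged plates on any smooth bounded domain, controlled on any open part of the boundary, they hold for such $\rho$ when $1/2<\al<1$ and $\gamma>1/(2\al-1)$. Neither of these two thresholds can be lowered in general.

The proof for the beam uses the divisor bound. For $\al<1/2$, we show that a lower order perturbation of the eigenvalues $n^2$ can destroy the underlying estimate.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\bR^d$ be a bounded domain, and let $\Gamma$ be a nonempty open part of $\pa\Omega$. Let $A=-\Delta$ be either the Dirichlet Laplacian $A_D$ or the Neumann Laplacian $A_N$, and let $A^\al$ be its spectral power. For $\al\in(0,1)$ and $\rho>0$ we consider
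\begin{equation}\label{plate}
u_{tt}+\Delta^2u+\rho A^\al u_t=0\quad\mbox{in }\Omega\times(0,T),\qquad (u,u_t)|_{t=0}=U^0 .
\end{equation}
There is a single control $f(t)\in L^2(\Gamma)$, extended by zero to $\pa\Omega$. It enters through one of the following boundary conditions:
\begin{equation}\label{bc}
\begin{array}{llll}
A=A_D: & u=f, & \Delta u=0 & \mbox{(Dirichlet control)},\\
A=A_D: & u=0, & \Delta u=f & \mbox{(moment control)},\\
A=A_N: & \pa_\nu u=f, & \pa_\nu\Delta u=0 & \mbox{(Neumann control)},\\
A=A_N: & \pa_\nu u=0, & \pa_\nu\Delta u=f & \mbox{(shear control)}.
\end{array}
\end{equation}
Solutions are defined by transposition, see Section \ref{weak}. We write $\|\cdot\|_\Gamma$ for the norm of $L^2(\Gamma)$, and $X^s$, $s\in\bR$, for the Sobolev scale of $A$, so that $X^0=L^2(\Omega)$ and $X^2={\rm Dom}(A)$. The state spaces are $\cH^s=X^{s+2}\times X^s$. The Neumann control has no effect on the mean of $u$, so for that control $\cH^s$ is restricted to states of mean zero.

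The beam is the case $\Omega=(0,\pi)$, $\Gamma=\{\pi\}$. Avdonin and Edward \cite{AE2} used integration by parts formulas for $A^\al$ to give a meaning to these four problems for the beam. For $\rho<2$ they proved null-controllability with controls in $L^2(0,T)$.

Here we ask for a control that is bounded, and that acts only at the times of a prescribed measurable set. This is the form of controllability needed to study the fastest way of stopping the beam with an actuator of limited strength. For parabolic equations it is obtained from analyticity in time, or from a dissipation that outweighs the cost of separating the modes. Neither tool is available for weak structural damping. When $\al<1$ the semigroup is not analytic. Moreover, separating $N$ general exponentials on a measurable set costs $e^{CN}$, while the remaining modes of the beam decay only like $e^{-ctN^{2\al}}$. So the usual argument stops at $\al=1/2$. We show that this barrier is real for general spectra, and that the beam passes it for an arithmetic reason.

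\subsection{Main Results}

We work in one of two settings, each with its own exponent $\gamma_0$.

\begin{itemize}
\item[(I)] $\Omega=(0,\pi)$ and $\Gamma=\{\pi\}$; or $\Omega=(0,\pi)\times\omega$ and $\Gamma=\{\pi\}\times\omega$, where $\omega\subset\bR^{d-1}$ is a smooth bounded domain or a box. The control is any of the four in \eqref{bc}, $0<\al<1$, and $\gamma_0=1$.
\item[(II)] $\Omega$ is any smooth bounded domain and $\Gamma$ any nonempty open part of $\pa\Omega$. The control is the Dirichlet or the moment control, $1/2<\al<1$, and $\gamma_0=1/(2\al-1)$.
\end{itemize}

Let $\la^\pm(\mu)$ be the roots of $\la^2+\rho\mu^\al\la+\mu^2=0$. We assume throughout:
\begin{equation}\label{simple}
\mbox{as $\mu$ runs over the distinct positive eigenvalues of $A$, all the $\la^\pm(\mu)$ are distinct.}
\end{equation}
This excludes only a discrete set of values of $\rho$, and for the beam it holds whenever $\rho<2$ (Lemma \ref{rho}).

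\begin{thm}\label{main}
Assume (I) or (II), and \eqref{simple}. Let $\gamma>\gamma_0$, $s\in\bR$ and $T_0>0$. There is a constant $C$ with the following property. For every $T\le T_0$, every measurable $E\subset(0,T)$ with $|E|>0$, and every $U^0\in\cH^s$, there is a control $f$ with $f(t)=0$ for $t\notin E$ such that
$$u(\cdot,T)=u_t(\cdot,T)=0$$
and
\begin{equation}\label{cost}
\|f\|_{L^\infty(0,T;L^2(\Gamma))}\le \exp\big(C|E|^{-\gamma}\big)\,\|U^0\|_{\cH^s}.
\end{equation}
If $U^0$ is real, then $f$ can be taken real.
\end{thm}

The bound depends on $E$ only through its measure. Now fix $B>0$, and call a control \emph{admissible} if $\|f(t)\|_\Gamma\le B$ for almost every $t$.

\begin{thm}\label{bang}
(Bang-bang property) Assume (I) or (II), and \eqref{simple}. Let $U^0\ne U^1$ belong to some $\cH^s$. Suppose that an admissible control steers $U^0$ to $U^1$ in finite time, which is always the case if $U^1=0$. Then there is a least such time $T^*>0$. Exactly one admissible control $f^*$ on $(0,T^*)$ attains it, and
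$$\|f^*(t)\|_\Gamma=B\quad\mbox{for almost every }t\in(0,T^*).$$
For the beam with real data, $f^*(t)=\pm B$ almost everywhere.
\end{thm}

Both results come from a window estimate for measurable windows. Section \ref{spectr} defines the frequencies $\la_k$ and the boundary traces $g_k\in L^2(\Gamma)$ of the eigenfunctions. We consider finite sums
\begin{equation}\label{sum}
y(t)=p(t)+\sum_k c_ke^{\la_kt}g_k,\qquad
\cN(t)=\Big(\sum_k|c_ke^{\la_kt}|^2\Big)^{1/2},
\end{equation}
where $p$ is an affine function of $t$ with values in $L^2(\Gamma)$. The term $p$ takes care of the zero eigenvalue of $A_N$.

\begin{thm}\label{window}
Assume (I) or (II), and \eqref{simple}. Let $\gamma>\gamma_0$. There is a constant $C$ such that for all sums \eqref{sum} and all $T,Y>0$,
$$\big|\{t\in(0,T):\ \|y(t)\|_\Gamma<e^{-Y}\cN(T)\}\big|\le C(1+T)\,Y^{-1/\gamma}.$$
\end{thm}

The exponents $\gamma_0$ are already forced by intervals. Let $\cC(T)\le\infty$ be the best constant that can replace the exponential in \eqref{cost} when $E=(0,T)$.

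\begin{thm}\label{sharp}
Assume \eqref{simple}, and let $s\in\bR$.

A) In setting (I), there is $c>0$ such that $\cC(T)\ge e^{c/T}$ for all small $T$.

B) Let $\Omega$ be an ellipse with foci $(\pm1,0)$, let $\overline\Gamma$ avoid the ends of its minor axis, and let $A=A_D$. If $\al\le1/2$, then $\cC(T)=\infty$ for all small $T$. If $\al>1/2$, then $\cC(T)\ge\exp(cT^{-1/(2\al-1)})$ for some $c>0$ and a sequence $T\to0$.
\end{thm}

Finally, for $\al<1/2$, Theorem \ref{window} for the beam cannot be deduced from the growth and the gaps of the eigenvalues.

\begin{thm}\label{counter}
Let $0<\al<1/2$, $0<\rho<2$ and $4\al<\beta<2$. There is an increasing sequence with
$$\mu_1=1,\qquad \mu_n=n^2+O(n^\beta),\qquad \mu_{n+1}-\mu_n\sim2n,$$
such that the following holds. For all $0<\delta<T$ there is a compact set $E\subset[0,T]$ with $|E|>T-\delta$ on which no inequality
$$\Big(\sum_n|c_ne^{\la^+(\mu_n)T}|^2\Big)^{1/2}\le C\sup_{t\in E}\Big|\sum_nc_ne^{\la^+(\mu_n)t}\Big|$$
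is valid for all finite sums.
\end{thm}

The proof of Theorem \ref{window} has three steps. First, at most times $t$, the value of an exponential sum bounds many of its derivatives. We may therefore multiply the coefficients by polynomials in the frequency. Second, an integer is a difference of two squares in few ways. We deduce that polynomials of degree $N^\ep$ suffice to recover $N$ square frequencies. Third, a further polynomial multiplier selects one branch of the spectrum and cancels the damping. This carries estimates for the Schr\"odinger group over to \eqref{plate}, with only logarithmic losses in the exponent.

The paper is organized as follows. Earlier work is discussed in the next subsection. Section 2 describes the frequencies and the weak solutions, and states two lemmas. Section 3 proves the estimates without damping, and Section 4 proves Theorem \ref{window}. The other theorems are proved in Section 5. Section 6 lists some open questions, and the appendix contains the proofs of the two lemmas.

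\subsection{Literature review}

Structural damping was introduced by Chen and Russell \cite{CR}. For the analyticity of the semigroup, and its failure when $\al<1$, see \cite{CT}. Boundary null-controllability for $\al=1$ is studied in \cite{H}, \cite{SAI}, \cite{Mi}, \cite{AE}. For $\al<1$, the beam is treated in \cite{AE2}, and rectangles and the disk in \cite{AE1}; both papers build on \cite{E}. For interior controls see \cite{AEI}, and also \cite{Mi}, where the threshold $\al=1/2$ appears for general domains. In all these works the control acts on an interval of time.

The tool used in \cite{AE2} is the window estimate of Seidman, Avdonin and Ivanov \cite{SAI}. Suppose that the exponents $\la_k$ lie in the left half-plane and are uniformly separated, and that every disk of radius $R\ge1$ contains $O(R^{1/2})$ of them. Then $\|(c_ke^{\la_kT})\|_{\ell^2}\le C_T\|\sum c_ke^{\la_kt}\|_{L^2(0,T)}$. The exponents of Theorem \ref{counter} satisfy these hypotheses.

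The passage from control on measurable sets to the bang-bang property is due to Mizel and Seidman \cite{MS}, and our proof of Theorem \ref{bang} follows them. For heat equations the subject was developed in \cite{W}, \cite{MRT}, \cite{PW}, \cite{AEWZ}. The abstract results of \cite{WZ} require either an analytic semigroup, or a bounded observation together with a spectral inequality. They do not cover \eqref{plate}, \eqref{bc}. Burq and Zhu \cite{BZ1}, \cite{BZ2} treat Schr\"odinger equations on measurable sets, with interior observation. We know of no earlier result on boundary control of \eqref{plate} from measurable sets of times when $\al<1$.

The bound $e^{CN}$ mentioned above is Nazarov's form of the Tur\'an lemma \cite{N}. Counting repeated differences of frequencies goes back to Zygmund \cite[Ch.~V]{Z}. Nazarov \cite{N} used this count to bound the dimension of a space of lacunary series that are small on a given set. Proposition \ref{squares} is a variant of his idea, with derivatives in place of translates. The localization in Section \ref{short} is the central index argument of Wiman and Valiron, see \cite{Ha}. Playing dissipation against a low frequency cost is the principle of Lebeau and Robbiano \cite{LR}.

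\section{Frequency set and weak solutions}\label{spectr}

The letter $C$ denotes constants that may change from line to line. They may depend on $\Omega,\Gamma,\al,\rho$ and on fixed exponents, but never on the coefficients of a sum. The norm of a sequence is its $\ell^2$ norm. For a polynomial $Q$, we denote by $|Q|_1$ the sum of the moduli of its coefficients.

\subsection{Frequency set}

Let $0<\mu_1\le\mu_2\le\dots$ be the positive eigenvalues of $A$, with real orthonormal eigenfunctions $\f_k$. For $A_N$ there is also the eigenvalue $\mu_0=0$, with constant eigenfunction $\f_0$. If $\rho<2\mu^{1-\al}$, then
\begin{equation}\label{roots}
\la^\pm(\mu)=-\frac\rho2\mu^\al\pm i\mu\sqrt{1-\rho^2\mu^{2\al-2}/4}
=\pm i\mu+O(\mu^\al),\qquad |\la^\pm(\mu)|=\mu .
\end{equation}
For the finitely many other positive eigenvalues, both roots are negative.

\begin{lemma}\label{rho}
Condition \eqref{simple} holds if $\rho<2\mu_1^{1-\al}$. It fails for only finitely many $\rho$ in each bounded interval.
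\end{lemma}
Proof: A non-real root is simple and determines $\mu=|\la|$. So for $\rho$ in a bounded interval, only finitely many eigenvalues can be involved in a coincidence. A double root requires $\rho=2\mu^{1-\al}$. A common root for $\mu\ne\mu'$ satisfies $\rho\la=-\xi$, where $\xi=(\mu^2-\mu'^2)/(\mu^\al-\mu'^\al)$. Then $\xi^2/\rho^2=\xi\mu^\al-\mu^2$, which has at most one solution $\rho>0$. $\Box$

\medskip
For the four controls in \eqref{bc}, define $g_k$ to be, respectively, the restriction to $\Gamma$ of
$$-\mu_k\pa_\nu\f_k,\qquad \pa_\nu\f_k,\qquad \mu_k\f_k,\qquad -\f_k .$$
Let $\bK=\mathbb Z\setminus\{0\}$. For $k\ge1$ put $\la_{\pm k}=\la^\pm(\mu_k)$, $\mu_{-k}=\mu_k$ and $g_{-k}=g_k$. The sums \eqref{sum} run over finite subsets of $\bK$. By Weyl's law and the trace theorem, for large $\La$,
\begin{equation}\label{weyl}
\sum_{\mu_k\le\La}(1+\|g_k\|_\Gamma)\le\La^C .
\end{equation}

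\subsection{Weak solutions}\label{weak}

Write $\langle f,g\rangle=\int_\Gamma fg$ and $u=\sum u_k(t)\f_k$. Multiply \eqref{plate} by $\f_k$, apply Green's formula to $\Delta^2$, and transpose $A^\al$ onto $\f_k$. This gives
\begin{equation}\label{modal}
u_k''+\rho\mu_k^\al u_k'+\mu_k^2u_k=\langle f(t),g_k\rangle .
\end{equation}
We take \eqref{modal} as the definition of a solution. It is the weak formulation of \cite{AE2}, \cite{AE1}, \cite{E}, tested on separated solutions of the adjoint problem. On the domains and for the exponents covered there, the integration by parts formulas of those papers justify the absence of a boundary term from $A^\al$.

For $k\in\bK$ let $z_k=u_{|k|}'-\la_{-k}u_{|k|}$. Then $z_k'=\la_kz_k+\langle f,g_k\rangle$. Hence, for every sum \eqref{sum} with $p=0$,
\begin{equation}\label{dual}
\sum_kc_kz_k(T)=\sum_kc_ke^{\la_kT}z_k(0)+\int_0^T\langle f(T-t),y(t)\rangle\,dt .
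\end{equation}
By \eqref{simple} and \eqref{roots}, the squared norm of $U=(u,u_t)$ in $\cH^s$ is equivalent to $\sum_{\bK}\mu_k^s|z_k|^2$. For the shear control one must add $|u_0|^2+|u_0'|^2$. We have $|z_k(t)|\le|z_k(0)|+t\|f\|_\infty\|g_k\|_\Gamma$. So by \eqref{weyl} and dominated convergence, for every sufficiently negative $s$,
\begin{equation}\label{cont}
U\in C([0,T];\cH^s),\qquad \|U(t)\|_{\cH^s}\le C_T\big(\|U^0\|_{\cH^s}+\|f\|_\infty\big).
\end{equation}
No finer regularity will be needed.

\subsection{Polynomial multipliers}

The next two lemmas are proved in the appendix. The first says that derivatives of an exponential sum are bounded by its value at most times.

\begin{lemma}\label{deriv}
There is an absolute constant $M_0$ such that the following holds for integers $M\ge M_0$. Let $y(t)=p(t)+\sum h_ke^{\zeta_kt}$ be a finite sum with values in a Hilbert space, where $p$ is affine, $|\zeta_k|\le M$ and $\Re\zeta_k\le0$. Then for all $t\in[0,1]$ outside a set of measure at most $1/M$,
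$$\|y^{(j)}(t)\|\le M^{8j}\|y(t)\|+e^{-M^2}\sum_k\|h_k\|,\qquad 0\le j\le M .$$
\end{lemma}

The second provides a multiplier that, on a narrow band of frequencies, removes one branch and cancels the damping on the other. For $L>0$ let
$$\mathcal B(L)=\{k\in\bK:\ |\log(|\la_k|/L)|\le1/25\}.$$

\begin{lemma}\label{undo}
There is a constant $C_1$ with the following property. Let $Y\ge1$, $L>0$ and $0\le t\le\min(1,YL^{-\al})$, and choose a sign $\pm$. Then there is a polynomial $Q$ with $\deg Q\le C_1Y$ and $|Q|_1\le e^{C_1Y}$ such that
$$\big|Q(\la_k)e^{\la_kt}-{\bf 1}_{\{\pm k>0\}}e^{\pm i\mu_kt}\big|\le e^{-2Y},\qquad k\in\mathcal B(L).$$
\end{lemma}

\section{Estimates without damping}

In this section we study the boundary traces of the Schr\"odinger group,
\begin{equation}\label{F}
F(t)=\sum_{k\ge1,\ \mu_k\le\La}v_ke^{i\mu_kt}g_k .
\end{equation}

\noindent{\bf Definition} Let $0\le q<1$. We say that $(S_q)$ holds if for each $\ep>0$ there is $\La_0$ with the following property. If $\La\ge\La_0$ and $\La^{q+\ep}\le Y\le\La$, then every sum \eqref{F} satisfies
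$$\|F(t)\|_\Gamma\ge e^{-Y}\|v\|$$
for all $t\in[0,1]$ outside a set of measure at most $\La^\ep/Y$.

\medskip
Since the $g_k$ are real, $(S_q)$ implies the same statement with $e^{-i\mu_kt}$ in \eqref{F}.

\subsection{Square frequencies}

Let $R_M$ be the largest number of divisors of an integer in $[1,M]$. The classical divisor bound says that $R_M=O(M^\ep)$ for every $\ep>0$.

\begin{prop}\label{squares}
Let $M$ be a sufficiently large integer, and let $1\le r\le M$ be an integer. If $F(t)=\sum_{0\le n\le\sqrt M}v_ne^{in^2t}$, then
$$|F(t)|\ge M^{-15r}\|v\|$$
for all $t\in[0,1]$ outside a set of measure at most $14R_M/r$.
\end{prop}

Proof: Let $S$ be the support of $v$. We first show that for $t\in[0,1]$ outside a set $Z$ with $|Z|\le4\pi R_M/r$, there is a polynomial $Q\ne0$ of degree at most $r$ such that
\begin{equation}\label{star}
\|(Q(n^2)v_n)_n\|\le\Big|\sum_nQ(n^2)v_ne^{in^2t}\Big| .
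\end{equation}
If $\#S\le r$, then $Q(x)=\prod_{n\in S}(x-n^2)$ works for all $t$.

Otherwise the space $V=\{(Q(n^2)v_n)_n:\deg Q\le r\}$ has dimension $r+1$. Let $\Pi$ be the orthogonal projection onto $V$, and let $e(t)=(e^{-in^2t})_n$. The trace of $\Pi$ and $\sum|\Pi_{nm}|^2$ both equal $r+1$, and
$$\|\Pi e(t)\|^2=r+1+\sum_{n\ne m}\Pi_{nm}e^{i(n^2-m^2)t}.$$
For $j\ne0$, a solution of $n^2-m^2=j$ is determined by the divisor $n+m$ of $|j|$, so there are at most $R_M$ solutions. By Parseval's identity and the Cauchy--Schwarz inequality,
$$\int_0^{2\pi}\big(\|\Pi e(t)\|^2-r-1\big)^2dt\le2\pi R_M(r+1).$$
Thus $Z=\{t\in[0,1]:\|\Pi e(t)\|<1\}$ has measure at most $2\pi R_M(r+1)/r^2\le4\pi R_M/r$. For $t\notin Z$, the nonzero vector $w=\Pi e(t)\in V$ satisfies $\|w\|\le\|w\|^2=\sum w_ne^{in^2t}$. This is \eqref{star}.

Now fix $t\notin Z$, normalize $Q$ by $|Q|_1=1$, and put $J=\max_{j\le r}|F^{(j)}(t)|$. Every polynomial $P$ of degree at most $r$ satisfies
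\begin{equation}\label{jet}
\Big|\sum_nP(n^2)v_ne^{in^2t}\Big|\le|P|_1J .
\end{equation}
So \eqref{star} gives $|Q(n^2)v_n|\le J$ for all $n$.

A Lagrange basis polynomial $P$ for at most $r+1$ integer nodes in $[0,M]$ has $|P|_1\le M^{2r}$, and $|P|\le M^r$ on $[0,M]$. It follows that
$$S_0=\{n\in S:\ |Q(n^2)|<M^{-3r}\}$$
has at most $r$ elements. Indeed, interpolating $Q$ at $r+1$ such points would give $|Q|_1<(r+1)M^{-r}\le1$. For $n\notin S_0$ we have $|v_n|\le M^{3r}J$. For $n\in S_0$, apply \eqref{jet} to the Lagrange polynomial that equals $1$ at $n^2$ and vanishes at the squares of the other elements of $S_0$. This gives $|v_n|\le M^{2r}J+M\cdot M^{4r}J$. Altogether,
$$\|v\|\le M^{6r}J.$$

By Lemma \ref{deriv}, outside a further set of measure at most $1/M\le1/r$, we have $J\le M^{8r}|F(t)|+Me^{-M^2}\|v\|$. For large $M$ we have $M^{6r+1}e^{-M^2}\le1/2$, and the proposition follows. $\Box$

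\subsection{Beams and product domains}

\begin{prop}\label{SI}
In setting (I), $(S_0)$ holds.
\end{prop}

Proof: Let $\psi_m$ be the orthonormal eigenfunctions of the cross section $\omega$, with eigenvalues $\kappa_m$. For the beam there is a single $m$, with $\psi_m=1$ and $\kappa_m=0$. Taking product eigenfunctions, we can write $k=(n,m)$, where
$$\mu_k=n^2+\kappa_m,\qquad g_k=b_{nm}\psi_m,\qquad \inf_{k\ge1}|b_{nm}|>0 .$$
Let $w_m=(b_{nm}v_{nm})_n$ and $F_m(t)=\sum_nb_{nm}v_{nm}e^{in^2t}$. Then $\|F(t)\|_\Gamma^2=\sum_m|F_m(t)|^2$.

Apply Proposition \ref{squares} to each $F_m$, with $M=\lceil\La\rceil$ and $r=\lfloor Y/(16\log M)\rfloor$, and let $Z_m$ be the exceptional set. By Chebyshev's inequality, outside a set of measure at most $28R_M/r$,
$$\sum_m\|w_m\|^2{\bf 1}_{Z_m}(t)\le\frac12\sum_m\|w_m\|^2 .$$
For such $t$ we get $\|F(t)\|_\Gamma^2\ge\frac12M^{-30r}\sum_m\|w_m\|^2$. If $\La$ is large and $\La^\ep\le Y\le\La$, this is at least $e^{-2Y}\|v\|^2$. The divisor bound gives $28R_M/r\le\La^\ep/Y$. $\Box$

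\subsection{Smooth domains}

We use the boundary observability of the heat equation. In setting (II) there is $C$ such that
\begin{equation}\label{heat}
\|e^{-\tau A}w\|_{L^2(\Omega)}^2\le e^{C/\tau}\int_0^\tau\|\pa_\nu e^{-xA}w\|_\Gamma^2\,dx,\qquad 0<\tau\le1,\quad w\in X^2 .
\end{equation}
See \cite{LR}, \cite{FI}, and, for the dependence on $\tau$, \cite{FZ}, \cite{AEWZ}.

\begin{prop}\label{SII}
In setting (II), $(S_{1/2})$ holds.
\end{prop}

Proof: Apply \eqref{heat} with $\tau=\La^{-1/2}$. For the moment control take $w=\sum v_ke^{i\mu_kt}\f_k$, and for the Dirichlet control insert the factors $-\mu_k$. Since $\|e^{-\tau A}w\|\ge e^{-\sqrt\La}\|w\|$, we obtain, for all real $t$,
$$\|v\|\le e^{C_2\sqrt\La}\sup_{0\le x\le\tau}\|F(t+ix)\|_\Gamma .$$
Let $r=\lceil(2C_2+e^2)\sqrt\La\rceil$. For $0\le x\le\tau$ and $\mu_k\le\La$, the function $e^{-\mu_kx}$ differs from its Taylor polynomial of degree $r-1$ by at most $\La^{r/2}/r!\le e^{-r}$. By \eqref{weyl},
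$$\|F(t+ix)\|_\Gamma\le e\max_{j<r}\|F^{(j)}(t)\|_\Gamma+\La^Ce^{-r}\|v\| .$$
Apply Lemma \ref{deriv} with $M=\lceil\La\rceil$, and absorb the small multiples of $\|v\|$. Outside a set of measure at most $1/\La\le1/Y$, we get $\|v\|\le\exp(C\sqrt\La\log\La)\|F(t)\|_\Gamma$. $\Box$

\section{Proof of Theorem \ref{window}}

Put $q=0$ in setting (I) and $q=1/2$ in setting (II), so that $(S_q)$ holds. Let $\theta=1/\gamma$. The hypothesis $\gamma>\gamma_0$ means that $\theta<1$ and $(1+\theta)q<\al$. Fix $\ep>0$ so small that
\begin{equation}\label{eps}
(1+\theta)(q+\ep)<\al,\qquad (1+\theta)\ep<\al(1-\theta).
\end{equation}
From now on, the geometry enters only through $(S_q)$ and \eqref{weyl}.

\subsection{Bounded frequencies on a short interval}\label{short}

\begin{prop}\label{local}
Let $\La$ be sufficiently large, and let $\La^{q+\ep}\le Y\le\La^\al$. Let $y$ be a sum \eqref{sum} in which all $\mu_k\le\La$. Then
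$$\|y(t)\|_\Gamma\ge\exp(-Y\log^4\La)\,\|c\|$$
for all $t\in[0,Y\La^{-\al}]$ outside a set of measure at most $2\La^\ep/Y$.
\end{prop}

Proof: We may assume $c\ne0$. For large $\La$, all the $|\la_k|$ that occur lie in $[c_0,\La]$, where $c_0\in(0,1]$ is fixed.

\medskip
\emph{Step 1: some derivative of $y$ is concentrated in one band.} Let $J=\lceil C_3Y\log\La\rceil$, where $C_3$ is so large that
\begin{equation}\label{J}
e^{-J/50}(e\La)^{C_1Y}\le e^{-2Y}.
\end{equation}
For $l\ge0$, let $k_l$ maximize $|c_k||\la_k|^{2+lJ}$, and put $L_l=|\la_{k_l}|$. Comparing the maximality properties of $k_l$ and $k_{l+1}$ shows that $L_l\le L_{l+1}$. Since $L_l\in[c_0,\La]$, there is $l$ with $1\le l\le C\log\La$ and
$$L_{l+1}\le e^{1/50}L_{l-1}.$$
Set
$$j=2+lJ,\qquad L=L_l,\qquad d_k=c_k\la_k^j,\qquad D=\max_k|d_k|=|d_{k_l}| .$$
The maximality of $k_{l+1}$ and $k_{l-1}$ gives, for every $k$,
$$|d_k||\la_k|^J\le D\,(e^{1/50}L)^J,\qquad |d_k||\la_k|^{-J}\le D\,(e^{-1/50}L)^{-J}.$$
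Therefore
\begin{equation}\label{out}
|d_k|\le De^{-J/50},\qquad k\notin\mathcal B(L).
\end{equation}
We also record that
\begin{equation}\label{D}
j\le CY\log^2\La,\qquad D\ge c_0^j\La^{-C}\|c\| .
\end{equation}

\emph{Step 2: removing the damping.} Let $\pm$ be the sign of $k_l$, and set
$$F(t)=\sum_{k\in\mathcal B(L),\ \pm k>0}d_ke^{\pm i\mu_kt}g_k .$$
By $(S_q)$, we have $\|F(t)\|_\Gamma\ge e^{-Y}D$ on $[0,1]$, outside a set of measure at most $\La^\ep/Y$.

For $t\in[0,Y\La^{-\al}]$, let $Q_t$ be the polynomial of Lemma \ref{undo}, and let
$$G(t)=\sum_kQ_t(\la_k)\,d_ke^{\la_kt}g_k .$$
The coefficients of $g_k$ in $G(t)$ and in $F(t)$ differ by at most $e^{-2Y}D$. For $k\in\mathcal B(L)$ this is Lemma \ref{undo}. For the other $k$ it follows from \eqref{J}, \eqref{out} and $|Q_t(\la_k)|\le(e\La)^{C_1Y}$. By \eqref{weyl} and $Y\ge\La^\ep$,
$$\|G(t)-F(t)\|_\Gamma\le\La^Ce^{-2Y}D\le\tfrac12e^{-Y}D .$$
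Hence $\|G(t)\|_\Gamma\ge\frac12e^{-Y}D$ outside the exceptional set.

\medskip
\emph{Step 3: returning to $y$.} Since $j\ge2$, the affine term $p$ does not contribute to $y^{(j)}$. So $G(t)$ is the linear combination of $y^{(j)}(t),y^{(j+1)}(t),\dots$ whose coefficients are those of $Q_t$. The orders of these derivatives are at most $CY\log^2\La$, which is less than $\La$ because $\al<1$. Apply Lemma \ref{deriv} with $M=\lceil\La\rceil$, and use \eqref{D}. Outside a further set of measure at most $1/\La$,
$$\|c\|\le\exp(CY\log^3\La)\big(\|y(t)\|_\Gamma+e^{-\La^2}\|c\|\big).$$
For large $\La$ the last term can be absorbed, and the proposition follows. $\Box$

\subsection{All frequencies}

Now let $y$ be any sum \eqref{sum}. The function $\cN$ is continuous and nonincreasing.

\begin{lemma}\label{drop}
Let $W$ be sufficiently large. If $0\le a<a'\le1$ and $\cN(a)\le e^W\cN(a')$, then
$$\|y(t)\|_\Gamma\ge e^{-W/2}\cN(a')$$
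for all $t\in(a,a')$ outside a set of measure at most $W^{-\theta}$.
\end{lemma}

Proof: Discard the interval $(a,a+\ell_0)$, where $\ell_0=\frac12W^{-\theta}$. Cover the rest of $(a,a')$ by at most $C\log W$ intervals $I=[a+\ell,a+2\ell]\cap(a,a')$ with $\ell_0\le\ell\le1$. Fix one of them, and define $\La$ and $Y$ by
$$\La^\al=\frac{8W}{\rho\ell},\qquad Y=\frac{W}{\log^5W}.$$
Then $(8W/\rho)^{1/\al}\le\La\le CW^{(1+\theta)/\al}$. By the first inequality in \eqref{eps}, the hypotheses of Proposition \ref{local} hold for large $W$. Also $Y\log^4\La\le W/4$.

If $t\in I$ and $\mu_k>\La$, then by \eqref{roots},
$$|c_ke^{\la_kt}|\le\cN(a)e^{-\rho\ell\mu_k^\al/2}\le\cN(a')\,e^{-W}e^{-\rho\ell\mu_k^\al/4}.$$
By \eqref{weyl}, $\sum_k(1+\|g_k\|_\Gamma)e^{-\rho\ell\mu_k^\al/4}\le C\ell^{-C}$. Hence
\begin{equation}\label{tail}
\sum_{\mu_k>\La}|c_ke^{\la_kt}|\,(1+\|g_k\|_\Gamma)\le W^Ce^{-W}\cN(a'),\qquad t\in I .
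\end{equation}
In particular, at each time in $I$, the coefficients with $\mu_k\le\La$ have norm at least $\cN(a')/2$.

Divide $I$ into at most $C\log^5W$ intervals of length at most $Y\La^{-\al}$. On each of them, move the origin of time to the left endpoint, and apply Proposition \ref{local} to $y$ with the terms $\mu_k>\La$ omitted. Together with \eqref{tail}, this gives
$$\|y(t)\|_\Gamma\ge\big(\tfrac12e^{-W/4}-W^Ce^{-W}\big)\cN(a')\ge e^{-W/2}\cN(a')$$
outside the exceptional sets. Summing over all the intervals, the measure discarded is at most
$$\tfrac12W^{-\theta}+C\,W^{(1+\theta)\ep/\al-1}\log^{11}W .$$
By the second inequality in \eqref{eps}, this is at most $W^{-\theta}$ for large $W$. $\Box$

\medskip
We can now prove Theorem \ref{window}. By splitting $(0,T)$ and using the monotonicity of $\cN$, we may assume $T\le1$. We may also assume that $\cN(T)=1$ and, after enlarging $C$, that $Y$ is large. For $l\ge0$ put
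$$W_l=2^lY,\qquad t_l=\min\{t\in[0,T]:\ \cN(t)\le e^{W_l}\},$$
and let $t_{-1}=T$. The $t_l$ are nonincreasing, and they vanish for large $l$.

Apply Lemma \ref{drop} with $W=W_l$ to each nonempty interval $(t_l,t_{l-1})$. For $l=0$ the lower bound is $e^{-Y/2}$. For $l\ge1$ we have $t_{l-1}>0$, so $\cN(t_{l-1})=e^{W_{l-1}}=e^{W_l/2}$, and the lower bound is $1$. Thus $\|y(t)\|_\Gamma\ge e^{-Y}$ on $(0,T)$, outside a set of measure at most $\sum_lW_l^{-\theta}\le CY^{-\theta}$. $\Box$

\section{Null-controllability results}

\subsection{Proof of Theorem \ref{main}}

Let $E^*=T-E$ and $T'=T-|E|/2$, so that $|E^*\cap(0,T')|\ge|E|/2$. Apply Theorem \ref{window} on $(0,T')$ with $Y=C|E|^{-\gamma}$, where $C$ is chosen so that the exceptional set has measure at most $|E|/4$. For every sum \eqref{sum} we obtain
\begin{equation}\label{obs}
\cN(T')\le\frac{4}{|E|}\exp(C|E|^{-\gamma})\int_{E^*}\|y(t)\|_\Gamma\,dt .
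\end{equation}
On the space of these sums, define
$$\Phi(y)=-\sum_kc_ke^{\la_kT}z_k(0).$$
By \eqref{obs}, the restriction of $y$ to $E^*$ determines the $c_k$, so $\Phi$ is a well defined functional on a subspace of $L^1(E^*;L^2(\Gamma))$. By \eqref{roots}, $\mu_k^{-s/2}|e^{\la_k|E|/2}|\le C|E|^{-C}$. Therefore
$$|\Phi(y)|\le C|E|^{-C}\|U^0\|_{\cH^s}\,\cN(T')\le\exp(C|E|^{-\gamma})\|U^0\|_{\cH^s}\int_{E^*}\|y(t)\|_\Gamma\,dt .$$
The Hahn--Banach theorem gives $f$, vanishing outside $E$ and satisfying \eqref{cost}, such that
$$\Phi(y)=\int_0^T\langle f(T-t),y(t)\rangle\,dt .$$
By \eqref{dual}, $z_k(T)=0$ for all $k\in\bK$. Since $\Phi$ vanishes on affine functions, we also have
\begin{equation}\label{moments}
\int_0^Tf(t)\,dt=\int_0^Ttf(t)\,dt=0 .
\end{equation}
This proves the theorem for the first three controls.

For the shear control we must also bring the mode $u_0''=\langle f,g_0\rangle$ to rest. Choose $T_1$ so that $E_1=E\cap(0,T_1)$ has measure $|E|/2$. The Gram determinant of $1,t$ in $L^2(E_1)$ is at least $|E_1|^4/12$. So a control of the form $(a+bt){\bf 1}_{E_1}(t)g_0$, with norm at most $C|E|^{-4}\|U^0\|_{\cH^s}$, achieves $u_0(T_1)=u_0'(T_1)=0$. After lowering $s$, we can bound $U(T_1)$ by \eqref{cont}. Now apply the first part of the proof on $(T_1,T)$. By \eqref{moments}, the zero mode is again at rest at time $T$.

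If $U^0$ is real, we can replace $f$ by its real part. $\Box$

\subsection{Proof of Theorem \ref{bang}}

Take $s$ negative enough for \eqref{cont} to hold. We first check that $U^1=0$ can be reached. For the shear control, begin by stopping the double integrator $u_0''=\langle f,g_0\rangle$ with an admissible control. Then, with $f=0$, the state tends to zero in $\cH^s$. Once it is small enough, Theorem \ref{main} gives an admissible null control.

Let $T^*$ be the infimum of the times at which admissible controls reach $U^1$. Choose such times $T_n\to T^*$, and a weak $L^2$ limit $f^*$ of a subsequence of the corresponding controls. It is admissible. Passing to the limit in Duhamel's formula for each equation \eqref{modal}, we see that $f^*$ reaches $U^1$ at time $T^*$. Since $U^0\ne U^1$, we have $T^*>0$.

Now let $f^*$ be any optimal control, with trajectory $U^*$. Suppose that $\|f^*(t)\|_\Gamma<B$ on a set of positive measure. Then there are $\eta>0$ and $E\subset(\eta,T^*)$ such that $|E|>0$ and $\|f^*(t)\|_\Gamma\le B-\eta$ on $E$. For $0<\delta<\eta$, Theorem \ref{main} gives a control $h$, vanishing outside $E-\delta$, that steers $U^0-U^*(\delta)$ to zero at time $T^*-\delta$. It satisfies
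$$\|h\|_\infty\le\exp(C|E|^{-\gamma})\|U^0-U^*(\delta)\|_{\cH^s}.$$
By \eqref{cont}, this is less than $\eta$ for small $\delta$. Then $f^*(t+\delta)+h(t)$ is admissible and steers $U^0$ to $U^1$ at time $T^*-\delta$, a contradiction.

The average of two optimal controls is optimal, so it also has norm $B$ almost everywhere. By strict convexity of the balls of $L^2(\Gamma)$, the two controls coincide. For real data $\overline{f^*}$ is optimal as well, so $f^*$ is real. $\Box$

\subsection{Proof of Theorem \ref{sharp}}

Suppose $\cC(T)<\infty$. In \eqref{dual}, take the initial state with $z_k(0)=1$ and all other coordinates zero. For every sum \eqref{sum} with $p=0$, this gives
\begin{equation}\label{lower}
|c_ke^{\la_kT}|\le C\,\cC(T)\,\mu_k^{s/2}\int_0^T\|y(t)\|_\Gamma\,dt .
\end{equation}

Proof of part A: We use divided differences, as in \cite{G}. In the notation of Proposition \ref{SI}, fix $m$. Let $K=\lfloor1/(100T)\rfloor$, and let $\zeta_n=\la^+(n^2+\kappa_m)$ for $K\le n\le2K$. For small $T$ we have $|\zeta_n|\le5K^2$. Take
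$$y(t)=\sum_{n=K}^{2K}a_ne^{\zeta_nt}\psi_m,\qquad a_n=\prod_{l\ne n}(\zeta_n-\zeta_l)^{-1}.$$
Since $\Re\zeta_n<0$, the Hermite--Genocchi formula gives $\|y(t)\|_\Gamma\le t^K/K!$. Also $|a_n|\ge(10K^2)^{-K}$, and the coefficients of $y$ are $a_n/b_{nm}$, where $|b_{nm}|\le CK^3$. By \eqref{lower},
$$\cC(T)\ge K^{-C}(10eKT)^{-K}e^{-5K^2T}\ge K^{-C}e^{K}.$$

Proof of part B: We use the bouncing ball modes of the ellipse, see \cite{KR}, \cite{NG}. In the coordinates $x_1+ix_2=\cosh(\xi+i\eta)$, the ellipse is $\{0\le\xi<\xi_0\}$. Let $\Theta(\eta)$ be the ground state of $-\pa_\eta^2+\mu\cos^2\eta$ on the circle. Its eigenvalue is $e_\mu=O(\sqrt\mu)$. Let $R$ be the even solution of $R''+(\mu\cosh^2\xi-e_\mu)R=0$ with $R(0)=1$.

As $\mu\to\infty$, the number of zeros of $R$ in $(0,\xi_0)$ tends to infinity. So $R(\xi_0)=0$ for an unbounded sequence of values of $\mu$, and then $R\Theta$ is a Dirichlet eigenfunction with eigenvalue $\mu$. Its normal derivative is a constant multiple of $\Theta$ times a fixed smooth positive function. By Agmon's estimate, the proportion of the $L^2$ norm of $\Theta$ outside a fixed neighborhood of $\eta=\pm\pi/2$ is $O(e^{-c\sqrt\mu})$. With \eqref{weyl} and a smaller $c$, we get $\|g_k\|_\Gamma\le e^{-c\sqrt\mu}$ for these eigenfunctions when $\mu$ is large.

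Taking $y=e^{\la_kt}g_k$ in \eqref{lower}, we find for $T\le1$ that
$$\cC(T)\ge\mu^{-C}\exp\big(c\sqrt\mu-\rho T\mu^\al/2\big).$$
If $\al\le1/2$ and $T<2c/\rho$, let $\mu\to\infty$. If $\al>1/2$, take $T=(c/\rho)\mu^{1/2-\al}$. $\Box$

\subsection{Proof of Theorem \ref{counter}}

We straighten short blocks of squares into arithmetic progressions. Let $\chi\in C_0^\infty(-2,2)$, with $\chi(x)=x^2$ for $|x|\le1$. Put $N_l=4^l$ and $K_l=\lfloor N_l^{\beta/2}\rfloor$. Define $\mu_n=\mu(n)$, where
$$\mu(x)=x^2-\sum_{l\ge l_0}K_l^2\,\chi\big((x-N_l)/K_l\big).$$
For large $l_0$ the supports are disjoint, and $\mu'(x)=2x+O(x^{\beta/2})$ is positive for $x\geq1$. So the sequence has the stated properties.

Fix a large $l$, and write $N=N_l$, $K=K_l$. For $0\le j\le K$ we have $\mu_{N+j}=N^2+2Nj$. Let
$$y(t)=2^{-K}\sum_{j=0}^K\binom Kje^{\la^+(\mu_{N+j})t}.$$
Allow the constants to depend on $T$. At time $T$, the coefficients of $y$ have norm at least $e^{-CN^{2\al}}/(K+1)$.

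Fix $t\in[0,T]$, and let $h(x)$ be the value of $\exp(t(\la^+(\mu)-i\mu))$ at $\mu=N^2+2Nx$. By the formula in \eqref{roots}, $h$ is holomorphic and bounded by $e^{CN^{2\al}}$ for $|x|\le N/4$. Let $\mathcal Dh(x)=h(x+1)-h(x)$. By Cauchy's estimates,
$$|\mathcal D^nh(0)|\le\sup_{[0,K]}|h^{(n)}|\le(8K/N)^ne^{CN^{2\al}},\qquad 0\le n\le K .$$
With $z=e^{2iNt}$, we have $y(t)=e^{iN^2t}\,2^{-K}(1+z+z\mathcal D)^Kh(0)$. Hence
$$|y(t)|\le e^{CN^{2\al}}\big(|\cos Nt|+4K/N\big)^K .$$

Choose $0<\ep<\min(1-\beta/2,\ \beta/2-2\al)$, and set
$$E=\{t\in[0,T]:\ |\cos N_lt|\le1-N_l^{-\ep}\mbox{ for all }l\ge l_1\}.$$
The complement of $E$ has measure at most $C\sum_{l\ge l_1}N_l^{-\ep/2}$, which is less than $\delta$ for large $l_1$. On $E$ we have $|y(t)|\le\exp(CN^{2\al}-KN^{-\ep}/2)$. Since $KN^{-\ep}/N^{2\al}\to\infty$ as $l\to\infty$, the inequality in the theorem fails. $\Box$

\section{Conclusion}

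The results of this paper can be summarized as follows.

1- For the beam, and for product domains controlled on an end face, structural damping of any order $\al\in(0,1)$ permits null control by a bounded boundary input on any set of times of positive measure, provided \eqref{simple} holds. For hinged plates on general smooth domains, the same is true when $\al>1/2$.

2- Up to an arbitrarily small loss in the exponent $\gamma$, a measurable set costs no more than an interval of the same length does in setting (I), or in the worst case of setting (II).

3- In these settings, time-optimal boundary controls are unique and bang-bang.

\medskip
Several questions are left open.

A) We have not proved \eqref{cost} for $\gamma=\gamma_0$.

B) Our results say nothing about $\rho=0$ or $\al=0$. For the undamped beam, Theorem \ref{window} would imply that the $L^1$ and $L^2$ norms are equivalent on trigonometric polynomials with square frequencies. This belongs to Rudin's problem on the squares \cite{R}, which to our knowledge is unsolved.

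C) For a rectangular plate controlled on a proper part of one side, with $\al\le1/2$, we do not know whether measurable sets of times suffice. By Section 4, it would be enough to prove $(S_q)$ for some $q<\al$.

D) It would be interesting to find the largest perturbation of the eigenvalues $n^2$ under which Theorem \ref{window} survives. Theorem \ref{counter} gives an upper bound. This question is relevant to beams with rough variable coefficients.

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{deriv}:} Let $n=M^2$ and $H=\sum\|h_k\|$, and let $P$ be the Taylor polynomial of $y$ at $0$ of degree $n$. On $[0,1]$ we have $\|y^{(n+1)}\|\le M^{n+1}H$. So for $j\le M$,
$$\|y^{(j)}(t)-P^{(j)}(t)\|\le\eta:=\frac{M^{n+1}H}{(n+1-M)!}.$$
By Stirling's formula, $2M^{8M}\eta\le e^{-M^2}H$ for large $M$.

Expand $P$ in an orthonormal basis of the span of its coefficients. This gives at most $n+1$ nonzero scalar polynomials $P_l$, with at most $n(n+1)$ zeros in total. Remove the real $t$ that lie within $(2n(n+1)M)^{-1}$ of one of these zeros. The set removed has measure at most $1/M$. For the other $t$, summing over the zeros $\zeta$ of $P_l$ with multiplicity,
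$$|P_l^{(j)}(t)|\le\Big(\sum_\zeta\frac1{|t-\zeta|}\Big)^j|P_l(t)|\le M^{8j}|P_l(t)| .$$
Hence $\|y^{(j)}(t)\|\le M^{8j}\|P(t)\|+\eta\le M^{8j}(\|y(t)\|+2\eta)$. $\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{undo}:} We treat the sign $+$; the other sign is symmetric. Let $L_0$ be a large constant.

If $L\le L_0$, the points $\la_k$, $k\in\mathcal B(L)$, belong to a fixed finite set. By \eqref{simple}, the number ${\bf 1}_{\{k>0\}}e^{(i\mu_k-\la_k)t}$ depends only on the point $\la_k$, and it is bounded for $t\le1$. Lagrange interpolation then gives $Q$, with bounded degree and coefficients, and with no error.

Let $L>L_0$. The formula in \eqref{roots} extends $\la^+$ holomorphically to the disk $|\mu-L|\le3L/4$, where $|\la^+(\mu)-i\mu|\le CL^\al$. By Rouch\'e's theorem, for $|z-1|\le1/2$ the equation $\la^+(\mu)=iLz$ has exactly one solution $\mu(z)$ in this disk, and $\mu(z)$ is holomorphic. Put
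$$h(z)=\exp\big(t(i\mu(z)-iLz)\big).$$
Since $tL^\al\le Y$, we have $|h|\le e^{CY}$. The functions
$$a(w)=\frac{h(\sqrt w)}2,\qquad b(w)=\frac{h(\sqrt w)}{2\sqrt w}$$
are holomorphic and bounded by $e^{CY}$ for $|w-1|\le1/2$. If $|z^2-1|\le1/4$, then $a(z^2)+zb(z^2)$ equals $h(z)$ when $\Re z>0$, and equals $0$ when $\Re z<0$.

For $k\in\mathcal B(L)$, let $z_k=\la_k/(iL)$. If $L_0$ is large, then \eqref{roots} shows that $|z_k^2-1|\le1/4$ and that $\Re z_k$ has the sign of $k$. For $k>0$ we have $\mu(z_k)=\mu_k$. Thus
$$\big(a(z_k^2)+z_kb(z_k^2)\big)e^{\la_kt}={\bf 1}_{\{k>0\}}e^{i\mu_kt}.$$

Let $a_n,b_n$ be the Taylor polynomials of $a,b$ at $w=1$ of degree $n$, and define
$$Q(\la)=a_n(z^2)+zb_n(z^2),\qquad z=\la/(iL).$$
The Taylor coefficients of order $j$ are at most $2^je^{CY}$. So the error at each $\la_k$, $k\in\mathcal B(L)$, is at most $3\cdot2^{-n}e^{CY}$, and $|Q|_1\le4^{n+1}e^{CY}$. It remains to take $n=\lceil C'Y\rceil$ with $C'$ large. $\Box$

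\begin{thebibliography}{99}

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, J. Eur. Math. Soc. 16 (2014), 2433--2475.

\bibitem{AE} S. Avdonin and J. Edward, Boundary null-controllability for the beam equation with classical structural damping, arXiv:2605.14371.

\bibitem{AE1} S. Avdonin and J. Edward, A symmetry formula for the spectral fractional Laplacian, and applications to boundary controllability for plate equation with structural damping, arXiv:2606.01383.

\bibitem{AE2} S. Avdonin and J. Edward, Null-controllability for the beam equation with structural damping. Part 2: Integration by parts for fractional Laplacians and boundary control, arXiv:2606.11433.

\bibitem{AEI} S. Avdonin, J. Edward and S. Ivanov, Null-controllability for the beam equation with structural damping. Part 1. Distributed control, J. Differential Equations 421 (2025), 73--103.

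\bibitem{BZ1} N. Burq and H. Zhu, Observability of Schr\"odinger propagators on tori in rough settings, arXiv:2509.23965.

\bibitem{BZ2} N. Burq and H. Zhu, Resolvent bounds imply observability from measurable time sets for Schr\"odinger equations, arXiv:2510.24517.

\bibitem{CR} G. Chen and D. L. Russell, A mathematical model for linear elastic systems with structural damping, Quart. Appl. Math. 39 (1982), 433--454.

\bibitem{CT} S. Chen and R. Triggiani, Proof of extensions of two conjectures on structural damping for elastic systems, Pacific J. Math. 136 (1989), 15--55.

\bibitem{E} J. Edward, An extension of the spectral fractional Laplacian to non-homogeneous boundary condition on rectangular domains, with application to well-posedness for plate equation with structural damping, J. Math. Anal. Appl. 556 (2026), Paper No. 130073.

\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, The cost of approximate controllability for heat equations: the linear case, Adv. Differential Equations 5 (2000), 465--514.

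\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{G} E. N. G\"uichal, A lower bound of the norm of the control operator for the heat equation, J. Math. Anal. Appl. 110 (1985), 519--527.

\bibitem{H} S. W. Hansen, Bounds on functions biorthogonal to sets of complex exponentials; control of damped elastic systems, J. Math. Anal. Appl. 158 (1991), 487--508.

\bibitem{Ha} W. K. Hayman, The local growth of power series: a survey of the Wiman--Valiron method, Canad. Math. Bull. 17 (1974), 317--358.

\bibitem{KR} J. B. Keller and S. I. Rubinow, Asymptotic solution of eigenvalue problems, Ann. Physics 9 (1960), 24--75.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{MRT} S. Micu, I. Roventa and M. Tucsnak, Time optimal boundary controls for the heat equation, J. Funct. Anal. 263 (2012), 25--49.

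\bibitem{Mi} L. Miller, Non-structural controllability of linear elastic systems with structural damping, J. Funct. Anal. 236 (2006), 592--608.

\bibitem{MS} V. J. Mizel and T. I. Seidman, An abstract bang-bang principle and time-optimal boundary control of the heat equation, SIAM J. Control Optim. 35 (1997), 1204--1216.

\bibitem{N} F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, St. Petersburg Math. J. 5 (1994), 663--717.

\bibitem{NG} B.-T. Nguyen and D. S. Grebenkov, Localization of Laplacian eigenfunctions in circular, spherical, and elliptical domains, SIAM J. Appl. Math. 73 (2013), 780--803.

\bibitem{PW} K. D. Phung and G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, J. Eur. Math. Soc. 15 (2013), 681--703.

\bibitem{R} W. Rudin, Trigonometric series with gaps, J. Math. Mech. 9 (1960), 203--227.

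\bibitem{SAI} T. I. Seidman, S. A. Avdonin and S. A. Ivanov, The ``window problem'' for series of complex exponentials, J. Fourier Anal. Appl. 6 (2000), 233--254.

\bibitem{W} G. Wang, $L^\infty$-null controllability for the heat equation and its consequences for the time optimal control problem, SIAM J. Control Optim. 47 (2008), 1701--1720.

\bibitem{WZ} G. Wang and C. Zhang, Observability inequalities from measurable sets for some abstract evolution equations, SIAM J. Control Optim. 55 (2017), 1862--1886.

\bibitem{Z} A. Zygmund, Trigonometric Series, Vol. I, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
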